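# The Radial Tube Loss: Prediction Tubes for Multidimensional Targets and the Price of Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction tube for a $d$-dimensional target is a product of $d$ intervals that must contain the whole target with probability $1-\alpha$, where $\alpha<1/2$. This paper studies how narrow a non-randomized tube can be guaranteed to be, over all distributions, when it is obtained by minimizing convex losses.

We introduce the *Radial Tube loss*, which is convex and piecewise linear. Fitted around coordinatewise medians, it uses $3d+2$ outputs in all and attains the nominal coverage. For every $\eta\in(0,1)$, its total width is at most $1/\eta$ times that of any tube with miscoverage below $(1-\eta)\alpha$.

Our main result is that this factor is optimal. For fixed $\eta$ and $d\to\infty$, no convex loss or sequence of convex losses with $o(d^2/\ln^2 d)$ outputs can guarantee a smaller factor for all its minimizers, however the outputs are turned into a tube. With any fixed polynomial number of outputs, the factor still grows like a power of $1/\eta$ for small $\eta$. Against tubes with miscoverage below $\alpha$ itself, the best factor with $N$ outputs is $(1+o(1))\,2d/\ln N$ when $\ln d\ll\ln N\ll d$. The lower bounds use no complexity assumption.

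## 1 Introduction

Many forecasts concern several quantities at once. A grid operator who plans for the next 24 hours needs bounds on wind power that hold at every hour simultaneously. Such a forecast is a **prediction tube**
$$B=[a_1,b_1]\times\dots\times[a_d,b_d]$$
for a target $Y\in\mathbb R^d$ with law $P$. Its quality is measured by its joint coverage $P(B)$ and its total width
$$w(B)=\sum_{j=1}^d(b_j-a_j).$$
These are the multidimensional forms of the Prediction Interval Coverage Probability (**PICP**) and the Mean Prediction Interval Width (**MPIW**). We fix $\alpha\in(0,1/2)$, require $P(B)\ge1-\alpha$, and compare $w(B)$ with the benchmark
$$W_P(\beta)=\inf\{w(B'):\ P(Y\notin B')<\beta\}.$$

For scalar targets, Anand, Bandyopadhyay and Chandra (2026) proposed the Tube loss, which produces both bounds from one gradient-based optimization. They asked which losses give good intervals, and they left multidimensional targets as an open direction. The obvious extension has no width guarantee. The Bonferroni tube uses tail quantiles of level $\alpha/(2d)$ in each coordinate, so outliers of mass $\alpha/d$ in one coordinate make it arbitrarily wide.

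This raises two questions. Can a convex loss give joint coverage and a width guarantee that does not deteriorate with $d$? If so, what is the best guarantee that any convex loss can give?

Let $\rho_\eta(d,N)$ be the smallest factor $\rho$ for which convex minimization over $N$ real outputs can guarantee, for every distribution,
$$P(B)\ge1-\alpha\qquad\text{and}\qquad w(B)\le\rho\,W_P\big((1-\eta)\alpha\big).$$
We call $\eta$ the **slack**. The precise definition, in Section 4.1, allows several stages and arbitrary post-processing. It requires the guarantee for every minimizer. Our results for $d\to\infty$ are as follows.

| Slack | Number of outputs | Best factor $\rho_\eta(d,N)$ |
|---|---|---|
| fixed $\eta\in(0,1)$ | $N=o(d/\ln d)$ | tends to $\infty$ |
| fixed $\eta\in(0,1)$ | $3d+2\le N=o(d^2/\ln^2d)$ | tends to $1/\eta$ |
| fixed $\eta\le\eta_0(k,\alpha)$ | $3d+2\le N=o(d^k/\ln^kd)$, $k\ge3$ | eventually between $\frac1{12}\eta^{-1/(k-1)}$ and $1/\eta$ |
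| $0\le\eta\le1/(2N+2)$ | $\ln d\ll\ln N\ll d$ | $(1+o(1))\,2d/\ln N$ |

Thus one simple loss with linearly many outputs is optimal among all convex losses with up to nearly quadratically many. Without slack, a bounded factor requires exponentially many outputs.

Section 2 reviews earlier work. Section 3 presents the loss and its guarantees, Section 4 gives the optimality results, and Section 5 lists open problems. The proofs are in the appendices.

## 2 Related Work

### 2.1 Losses for scalar targets

The Tube loss and Relaxed Quantile Regression (Pouplin et al., 2024) target coverage without fixing the two quantile levels. Both are non-convex. The shortest interval itself is not the minimizer of any expected loss over rich classes of distributions (Brehmer and Gneiting, 2021; Fissler et al., 2021). This makes approximation factors the natural object of study.

### 2.2 Simultaneous tubes

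Finding the narrowest tube that contains a given fraction of a sample is NP-hard (Korpela et al., 2014). It contains the minimum union problem studied by Chlamtáč et al. (2017). Recent practical proposals include a maximum of pinball losses over forecast horizons (Montero-Manso and Scharth, 2026) and conformal hyperrectangles (Rousseau and Messoudi, 2026).

The closest positive result is due to Xie and Ahmed (2020). For chance-constrained covering problems, they rescale the solution of a convex relaxation and obtain $\sigma$ times the permitted violation probability at $\sigma/(\sigma-1)$ times the optimal cost. With $\sigma=1/(1-\eta)$ this is the factor $1/\eta$. Gollapudi et al. (2026) give related trade-offs for conformal subgraphs.

The trade-off in Theorem 1 is therefore known as an algorithmic guarantee. Theorem 1 puts it in the form of one loss that attains the nominal coverage and serves all $\eta$ at once, using the variational formula of Rockafellar and Uryasev (2000). The main contribution of this paper is the optimality statements, Theorems 2 and 3.

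Bach (2025) obtains optimal size–coverage trade-offs from a convex loss by allowing *randomized* sets. We consider only non-randomized tubes, and our lower bounds depend on this.

### 2.3 Limits of convex losses

Lower bounds on the number of outputs of a convex loss were developed by Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021); see Zhang (2026) for a recent exponential bound. Lemma 1 below is their subgradient argument.

Feldman, Guzmán and Vempala (2017) derive limits on convex relaxations from statistical query lower bounds, under boundedness and accuracy conditions on the relaxation. Our planted distributions follow the statistical query approach of Feldman, Grigorescu et al. (2017). To cover arbitrary convex losses, however, we must match expectations exactly. We do so with the change of density of Lewis (1978), much as it is used in row sampling (Cohen and Peng, 2015).

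## 3 Tube Estimation Using the Radial Tube Loss

### 3.1 The loss function

Let $z\in\mathbb R^d$ be a point forecast, called the *anchor*. Collect the positive and negative parts of the residual in
$$e=\big((y_1-z_1)_+,\dots,(y_d-z_d)_+,\ (z_1-y_1)_+,\dots,(z_d-y_d)_+\big)\in\mathbb R_+^{2d}.$$
A tube containing $z$ is described by its upper and lower extents $h\in\mathbb R_+^{2d}$. It has width $\|h\|_1$, and it covers $y$ if and only if $e\le h$ coordinatewise. Put
$$R_h(y)=\min_{j:\,e_j>0}\frac{h_j}{e_j},\qquad R_h(z)=\infty .$$
This is the largest factor by which the residual can be stretched without leaving the tube. The **Radial Tube loss** is
$$\mathcal L(h,t;y)=\big(t-R_h(y)\big)_+-\alpha t,\qquad t\ge0, \tag{1}$$
and the reported tube has extents $h/t$.

The function $R_h(y)$ is a minimum of linear functions of $h$, so $\mathcal L$ is convex and piecewise linear in $(h,t)$. An uncovered point adds at most $t$ to the loss, however far away it lies.

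For comparison, the scalar Tube loss with its default shift is the pinball loss of the absolute residual minus the half-width. The loss (1) applies the same quantile mechanism to the reciprocal of the scaled residual.

### 3.2 Coverage and width

Let $(X,Y)$ have any joint law, possibly the empirical law of a training set, and let the anchor $z(X)$ be given. Let $\mathcal H$ be a convex cone of functions $x\mapsto h(x)\in\mathbb R_+^{2d}$ with finite $\mathrm{MPIW}(h)=E\|h(X)\|_1$. Nonnegative combinations of nonnegative kernel features are one example. Write $\mathrm{PICP}(h)=P(e\le h(X))$, and consider the convex problem
$$\min\ E\,\mathcal L(h(X),t;Y)\quad\text{subject to}\quad h\in\mathcal H,\ \ \mathrm{MPIW}(h)\le1,\ \ t\ge0. \tag{2}$$

**Theorem 1.** *Suppose some member of $\mathcal H$ has PICP above $1-\alpha$. Then every minimizer $(\hat h,\hat t)$ of (2) has $\hat t>0$ and satisfies the following.*

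*(i) $\mathrm{PICP}(\hat h/\hat t)\ge1-\alpha$. Equality holds if each coordinate of $Y$ has a continuous conditional law given $X$.*

*(ii) For every $\eta\in(0,1)$ and every $h^*\in\mathcal H$ with $\mathrm{PICP}(h^*)\ge1-(1-\eta)\alpha$,*
$$\mathrm{MPIW}(\hat h/\hat t)\le\mathrm{MPIW}(h^*)/\eta .$$

### 3.3 Choice of the anchor

We now drop the covariates. Equivalently, $P$ is the conditional law of $Y$ at a fixed $x$. The **radial rule** has three steps.

1. Take $z$ to be a vector of coordinatewise medians.
2. Compute $P(Y=z)$. If it is at least $1-\alpha$, report $\{z\}$.
3. Otherwise solve (2) with $\mathcal H=\mathbb R_+^{2d}$, and report the tube with extents $\hat h/\hat t$.

Every tube with coverage above $1/2$ contains $z$, so anchoring loses nothing.

**Corollary 1.** *For every law $P$ on $\mathbb R^d$, the radial rule is well defined. Its tube satisfies $P(B)\ge1-\alpha$ and*
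$$w(B)\le W_P\big((1-\eta)\alpha\big)/\eta\qquad\text{for all }\eta\in(0,1).$$

On a sample, step 3 is a linear program of size $O(nd)$.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let $\beta\in(0,1)$ and $\gamma=C\sqrt{(d+\ln(1/\beta))/n}<\alpha$. Run the radial rule at level $\alpha-\gamma$ on $n$ i.i.d. observations from $P$. With probability at least $1-\beta$, its tube satisfies $P(B)\ge1-\alpha$ and*
$$w(B)\le W_P\big((1-\eta)\alpha-2\gamma\big)/\eta\qquad\text{whenever }\eta\in(0,1)\text{ and }(1-\eta)\alpha>2\gamma .$$

For log-concave $P$ no slack is needed. By the lemma of Borell (1974), tripling a tube about its centre reduces a miscoverage $\beta<1/2$ to at most $\beta^2/(1-\beta)$. Corollary 1 with $\eta=(1-2\alpha)/(1-\alpha)$ then gives
$$w(B)\le\frac{3(1-\alpha)}{1-2\alpha}\,W_P(\alpha)$$
in every dimension.

## 4 Optimality among Convex Losses

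### 4.1 Convex rules

A **convex rule with $N$ outputs** has finitely many stages, of dimensions $N_1,\dots,N_s$ with $\sum_iN_i\le N$.

- Stage $i$ specifies a convex set $U_i\subseteq\mathbb R^{N_i}$ and a loss $L_i(u,y)$ that is finite and convex in $u$ on an open convex set containing $U_i$. Both may depend arbitrarily on the outputs of earlier stages.
- The output of stage $i$ is any minimizer of $E_PL_i(u,Y)$ over $U_i$.
- An arbitrary deterministic map turns the outputs into a tube.

We call a sequence of such minimizers a *run*. The rule has **factor $\rho$ at slack $\eta\in[0,1)$** if, for every finitely supported $P$, minimizers exist at each stage and every run gives
$$P(B)\ge1-\alpha,\qquad w(B)\le\rho\,W_P\big((1-\eta)\alpha\big).$$
Let $\rho_\eta(d,N)$ be the infimum of these factors over all rules with $N$ outputs. Restricting to finite supports only strengthens the lower bounds. The rules that give our upper bounds work for all laws.

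Means and quantiles are minimizers of convex losses. The definition therefore covers fitting followed by quantile recalibration, and it covers the radial rule with $N=3d+2$. It also covers $T$ steps of exact gradient descent on the expectation of any differentiable loss with $m$ parameters, with $N=mT$.

**Lemma 1.** *Fix a run of a convex rule with $N$ outputs on a finitely supported $P$. There is a map $g:\operatorname{supp}P\to\mathbb R^N$ such that the same outputs form a run on every law $Q$ with $\operatorname{supp}Q\subseteq\operatorname{supp}P$ and $E_Qg=E_Pg$.*

### 4.2 Fixed slack

**Theorem 2.** *Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$. Let $N=N(d)$ and $d\to\infty$.*

*(i) If $N=o(d/\ln d)$, then $\rho_\eta(d,N)\to\infty$.*

*(ii) If $3d+2\le N=o(d^2/\ln^2d)$, then $\rho_\eta(d,N)\to1/\eta$.*

*(iii) For each integer $k\ge3$ there is $\eta_0(k,\alpha)>0$ such that, if $\eta\le\eta_0$ and $N=o(d^k/\ln^kd)$, then*
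$$\liminf_{d\to\infty}\rho_\eta(d,N)>\tfrac1{12}\,\eta^{-1/(k-1)} .$$

The hard instance for (ii) is a target that is usually zero and occasionally has spikes in $r$ random coordinates. Covering even a small share of the spike patterns requires nearly all coordinates to be widened.

Now hide a set $T$ containing slightly more than a fraction $\eta$ of the coordinates, and let about that fraction of the patterns fall entirely inside $T$. Widening $T$ alone is then enough. We show that $T$ can be hidden while keeping any $N$ prescribed expectations exactly unchanged. By Lemma 1, the rule can still return the wide tube.

### 4.3 No slack

**Theorem 3.** *Let $\alpha\in(0,1/2)$ and $0\le\eta\le1/(2N+2)$. For every integer $1\le r\le d$,*
$$\rho_\eta(d,N)\ge\frac{2d}{\big((2N+2)\,r!\big)^{1/r}} . \tag{3}$$
*If $N>K_d:=8d\ln(4d^2+1)$, then*
$$\rho_\eta(d,N)\le\frac32+\frac{2d+1}{\ln(N/K_d)} . \tag{4}$$
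*Consequently, if $d\to\infty$ with $\ln d=o(\ln N)$ and $\ln N=o(d)$, then*
$$\rho_\eta(d,N)=(1+o(1))\,\frac{2d}{\ln N}.$$

In particular, $e^{\Theta(d)}$ outputs are necessary and sufficient for a bounded factor at zero slack. The rule behind (4) calibrates a fixed list of random shapes around the medians and keeps the narrowest result. In the stated range, no convex rule does asymptotically better.

### 4.4 The role of convexity

The loss $(t^s-R_h(y)^s)_+-\alpha t^s$ with $s>1$ is not convex. The proof of Theorem 1 shows that its *global* minimizers attain the nominal coverage with factor $\eta^{-1/s}$, which tends to $1$ as $s$ grows. The number of outputs alone is therefore not the obstacle.

First-order conditions cannot certify this gain. Consider any differentiable loss on $\mathbb R^N$ that has a stationary point for every finitely supported $P$, and whose guarantee holds at all stationary points. Lemma 1 then holds with $g(y)=\nabla_uL(u,y)$, so all the lower bounds of Theorems 2 and 3 apply to that loss.

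## 5 Future Works

For fixed slack, the exact factor with $d^2$ or more outputs is not determined here. Theorem 2(iii) leaves a gap between $\eta^{-1/(k-1)}$ and $1/\eta$. Our hard distributions are discrete and far from log-concave, so the best constant under shape constraints is a separate question. Finally, this paper is theoretical, and the Radial Tube loss remains to be evaluated in multi-step forecasting.

## Appendix A. Proofs for Section 3

**Proof of Theorem 1.** Let $h^*\in\mathcal H$ have miscoverage at most $(1-\eta)\alpha$, and let $W>\mathrm{MPIW}(h^*)$. The pair $(h^*/W,1/W)$ is feasible for (2).

We have $R_{h^*}\ge1$ on covered points and $R_{h^*}\ge0$ everywhere. The risk of this pair is therefore
$$\frac1W\Big(E(1-R_{h^*})_+-\alpha\Big)\le\frac{(1-\eta)\alpha-\alpha}{W}=-\frac{\eta\alpha}{W}.$$
The risk of $(\hat h,\hat t)$ is at least $-\alpha\hat t$, so $\hat t\ge\eta/W$. By hypothesis such an $h^*$ exists for some $\eta$, and hence $\hat t>0$. Moreover,
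$$\mathrm{MPIW}(\hat h/\hat t)\le1/\hat t\le W/\eta .$$
Letting $W$ decrease to $\mathrm{MPIW}(h^*)$ proves (ii).

For (i), write $R=R_{\hat h}$. The convex function $t\mapsto E(t-R)_+-\alpha t$ has left derivative $P(R<t)-\alpha$ and right derivative $P(R\le t)-\alpha$. It is minimized at $\hat t>0$, so
$$P(R<\hat t)\le\alpha\le P(R\le\hat t).$$
The reported tube covers $Y$ exactly when $R\ge\hat t$, which gives the coverage bound. The event $R=\hat t$ forces $0<e_j=\hat h_j(X)/\hat t$ for some $j$. Under the continuity assumption it has probability zero, and equality follows. ∎

**Proof of Corollary 1.** If step 2 reports $\{z\}$, there is nothing to prove. So assume $P(Y\ne z)>\alpha$.

For $\|h\|_1\le1$, summing the inequalities $R_h\,e_j\le h_j$ gives $R_h(y)\le1/\|y-z\|_1$. The risk is thus at least
$$E\big(t-1/\|Y-z\|_1\big)_+-\alpha t .$$
The slope of this function tends to $P(Y\ne z)-\alpha>0$, so it tends to infinity with $t$. The risk is continuous in $(h,t)$ by dominated convergence. Hence a minimizer exists.

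If a tube has $b_j<z_j$, its coverage is at most $P(Y_j<z_j)\le1/2$, and similarly if $a_j>z_j$. So every tube with miscoverage below $(1-\eta)\alpha$ contains $z$ and corresponds to some $h^*\in\mathbb R_+^{2d}$. Theorem 1 now applies. ∎

**Proof of Corollary 2.** Tubes form a class of VC dimension $2d$. By the VC inequality (Vershynin, 2018, Section 8.3) and the bounded differences inequality, with probability at least $1-\beta$ the empirical law $P_n$ satisfies $\sup_B|P_n(B)-P(B)|\le\gamma$.

On this event, empirical coverage at least $1-\alpha+\gamma$ implies true coverage at least $1-\alpha$. A tube with true miscoverage below $(1-\eta)\alpha-2\gamma$ has empirical miscoverage below $(1-\eta)(\alpha-\gamma)$. Apply Corollary 1 to $P_n$. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 2

### B.1 Proof of Lemma 1

Let $u_i$ be the output of stage $i$. By the optimality condition and the sum rule for subdifferentials (Rockafellar, 1970, Theorems 27.4 and 23.8), there are subgradients $g_i(y)\in\partial L_i(u_i,y)$, for $y\in\operatorname{supp}P$, such that
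$$\langle E_Pg_i,\,u-u_i\rangle\ge0\qquad\text{for all }u\in U_i .$$
Put $g=(g_1,\dots,g_s)$. If $E_Qg=E_Pg$, then for all $u\in U_i$,
$$E_QL_i(u,Y)-E_QL_i(u_i,Y)\ge\langle E_Qg_i,\,u-u_i\rangle\ge0 .$$
By induction on $i$, stage $i$ uses the same set and loss under $Q$ as under $P$, and $u_i$ is again a minimizer. ∎

### B.2 Hiding a set of coordinates exactly

Fix integers $r\ge k\ge1$ and $\theta\in(0,1)$. Let $b$ be the $\mathrm{Binomial}(r,\theta)$ law. Let $\mu$ be a law on $\{0,\dots,r\}$ that agrees with $b$ on all polynomials of degree less than $k$, and put $\pi=\mu(r)$.

Let $\Omega$ be the family of $r$-element subsets of $\{1,\dots,d\}$, and let $\nu$ be the uniform law on $\Omega$.

**Lemma 2.** *Let $N=o(d^k/\ln^kd)$ and $\epsilon\in(0,1)$. For all sufficiently large $d$ and every map $g:\Omega\to\mathbb R^N$, there are a set $T$ with $|T|\le(\theta+\epsilon)d$ and a law $\nu'$ on $\Omega$ such that*
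$$E_{\nu'}g=E_\nu g\qquad\text{and}\qquad\nu'\{A:A\subseteq T\}\ge\pi-3\epsilon .$$

*Proof.* Constants $C$ below depend only on $r$, $\theta$ and $\mu$.

**Step 1: a random planted density.** Put each coordinate in $T$ independently with probability $\theta$, and define
$$D_T(A)=\frac{\mu(|A\cap T|)}{b(|A\cap T|)}\ge0 .$$
Let $\chi_j=(\mathbf 1\{j\in T\}-\theta)/\sqrt{\theta(1-\theta)}$ and $\chi_I=\prod_{j\in I}\chi_j$. The $\chi_I$ are orthonormal. By symmetry,
$$D_T(A)=\sum_{I\subseteq A}c_{|I|}\,\chi_I ,$$
where the coefficients do not depend on $d$ or $A$, and $c_0=1$.

For $I\subseteq A$ with $|I|=\ell\ge1$, the function $i\mapsto E[\chi_I\mid |A\cap T|=i]$ is a polynomial of degree at most $\ell$. Its mean under $b$ is $0$, and its mean under $\mu$ is $c_\ell$. Hence $c_\ell=0$ for $1\le\ell<k$.

For $f:\Omega\to\mathbb R$, put $\hat f(I)=E_\nu[f\,\mathbf 1\{I\subseteq A\}]$ and
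$$F_f(T)=E_\nu[(D_T-1)f]=\sum_{\ell=k}^rc_\ell\sum_{|I|=\ell}\hat f(I)\chi_I .$$
Since $\nu\{A:I\subseteq A\}\le(r/d)^{|I|}$, the Cauchy–Schwarz inequality gives
$$\sum_{|I|=\ell}\hat f(I)^2\le(r/d)^\ell\binom r\ell E_\nu f^2 .$$

We use hypercontractivity (O'Donnell, 2014, Theorem 10.21). For $q\ge2$, a multilinear polynomial $F$ of degree at most $\ell$ in the $\chi_j$ satisfies
$$\|F\|_q\le\big(q/\min(\theta,1-\theta)\big)^{\ell/2}\|F\|_2 .$$
Apply this to each degree separately, with $q=r\ln d$. We obtain
$$\|F_f\|_q\le C\,(\ln d/d)^{k/2}\,(E_\nu f^2)^{1/2}. \tag{5}$$

**Step 2: a basis adapted to $g$.** Let $V$ be the span of the constant function and the coordinates of $g$, and let $m=\dim V\le N+1$. There is a basis $\phi=(\phi_1,\dots,\phi_m)$ of $V$ such that
$$E_\nu\Big[\frac{\phi\phi^{\mathsf T}}{|\phi|}\Big]=I_m , \tag{6}$$
where $|\cdot|$ is the Euclidean norm. This is Lewis's lemma, and we recall the proof.

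Start from any basis $\phi^0$, and minimize $E_\nu|M\phi^0|-\ln|\det M|$ over invertible matrices $M$. The first term is a norm on matrices, so the minimum is attained. Put $\phi=M\phi^0$ for a minimizer $M$. The vector $\phi(A)$ never vanishes, because $1\in V$. Differentiating along $(I+tH)M$ at $t=0$ gives $E_\nu[\phi^{\mathsf T}H\phi/|\phi|]=\operatorname{tr}H$ for every matrix $H$, which is (6).

Taking the trace in (6) gives $E_\nu|\phi|=m$. By Markov's inequality, the set $\Lambda=\{A:|\phi(A)|\le m/\epsilon\}$ has $\nu(\Lambda)\ge1-\epsilon$.

**Step 3: exact correction.** Define
$$\xi_T=(1-\epsilon)(D_T-1)\mathbf 1_\Lambda,\qquad\zeta_T(A)=\Big\langle E_\nu[\xi_T\phi],\ \frac{\phi(A)}{|\phi(A)|}\Big\rangle,\qquad p_T=1+\xi_T-\zeta_T .$$
By (6), $E_\nu[\zeta_T\phi]=E_\nu[\xi_T\phi]$. Therefore
$$E_\nu[p_Tv]=E_\nu v\qquad\text{for every }v\in V. \tag{7}$$

Fix $A_0\in\Omega$ and let $\omega=\phi(A_0)/|\phi(A_0)|$. Then $\zeta_T(A_0)=(1-\epsilon)F_f(T)$ with $f=\mathbf 1_\Lambda\langle\phi,\omega\rangle$. By (6) and the definition of $\Lambda$,
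$$E_\nu f^2\le\frac m\epsilon\,E_\nu\frac{\langle\phi,\omega\rangle^2}{|\phi|}=\frac m\epsilon .$$
There are at most $d^r=e^q$ choices of $A_0$. Bounding the maximum by an $\ell_q$ sum and using (5), we get
$$E\max_{A_0}|\zeta_T(A_0)|\le eC\,(\ln d/d)^{k/2}\sqrt{(N+1)/\epsilon}\longrightarrow0 .$$
So $\max|\zeta_T|\le\epsilon$ with probability tending to $1$, uniformly in $g$. On that event,
$$p_T\ge(1-\epsilon)D_T\mathbf 1_\Lambda\ge0 .$$
By (7), $p_T$ is then the density, with respect to $\nu$, of a law $\nu'$ with $E_{\nu'}g=E_\nu g$.

**Step 4: the planted mass.** On the same event, $\nu'\{A\subseteq T\}\ge(1-\epsilon)Z_T$, where
$$Z_T=E_\nu\big[D_T\,\mathbf 1_\Lambda\,\mathbf 1\{A\subseteq T\}\big]=\pi\theta^{-r}\,\nu\{A\in\Lambda:A\subseteq T\}.$$
Its mean is $\pi\nu(\Lambda)\ge\pi-\epsilon$.

The events $A\subseteq T$ and $A'\subseteq T$ are independent when $A$ and $A'$ are disjoint. Two independent draws from $\nu$ intersect with probability at most $r^2/d$. Hence $\operatorname{Var}Z_T\le C/d$.

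By Chebyshev's inequality, $Z_T\ge\pi-2\epsilon$ and $|T|\le(\theta+\epsilon)d$ with probability tending to $1$, uniformly in $g$. Any $T$ that satisfies these two bounds and $\max|\zeta_T|\le\epsilon$ proves the lemma. ∎

### B.3 From hidden sets to wide tubes

**Proposition 1.** *In the setting of B.2, suppose $0<p<\min(\pi-\eta,\,1-2\alpha)$ and $N=o(d^k/\ln^kd)$. Then*
$$\liminf_{d\to\infty}\rho_\eta(d,N)\ge p^{1/r}/\theta .$$

*Proof.* Identify each $A\in\Omega$ with its indicator vector in $\mathbb R^d$. Let $\delta_0$ be the point mass at the origin, and put
$$\alpha'=\frac{\alpha}{1-p}<\frac12,\qquad P=(1-\alpha')\delta_0+\alpha'\nu .$$
Take a rule with factor $\rho$ and a run of it on $P$. Let $B$ be the resulting tube, and let $g$ be the map from Lemma 1.

Since $P(B)\ge1-\alpha>\alpha'$, the tube contains $0$. The coverage condition then reads $\alpha'(1-\nu(B))\le\alpha$, that is, $\nu(B)\ge p$. Let $S$ be the set of coordinates whose interval contains $1$. Then $w(B)\ge|S|$ and $\nu(B)\le(|S|/d)^r$, so
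$$w(B)\ge d\,p^{1/r}.$$

Choose $\epsilon>0$ with $3\epsilon<\pi-\eta-p$. Take $T$ and $\nu'$ from Lemma 2, applied to the restriction of $g$ to $\Omega$, and put $Q=(1-\alpha')\delta_0+\alpha'\nu'$. By Lemma 1, the same run is a run on $Q$, and it returns the same tube $B$.

Consider the tube that equals $[0,1]$ on the coordinates in $T$ and $\{0\}$ on the others. Its miscoverage under $Q$ is at most
$$\alpha\,\frac{1-\pi+3\epsilon}{1-p}<\alpha\,\frac{1-\eta-p}{1-p}\le(1-\eta)\alpha .$$
Thus $W_Q((1-\eta)\alpha)\le(\theta+\epsilon)d$, and so $\rho\ge p^{1/r}/(\theta+\epsilon)$ for all large $d$. Let $\epsilon$ decrease to $0$. ∎

### B.4 Proof of Theorem 2

**(i)** Take $k=r=1$ and $\mu=\delta_1$, so that $\pi=1$. Fix any admissible $p$. Proposition 1 gives $\liminf\rho_\eta\ge p/\theta$ for every $\theta\in(0,1)$.

**(ii)** Corollary 1 gives $\rho_\eta\le1/\eta$. For the lower bound, take $k=2$, $\theta\in(\eta,1)$ and
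$$\mu=(1-\theta)\delta_0+\theta\delta_r .$$
This law has mean $r\theta$, as $b$ does, and $\pi=\theta$. Fix $0<p<\min(\theta-\eta,\,1-2\alpha)$. Proposition 1 gives $\liminf\rho_\eta\ge p^{1/r}/\theta$ for every $r\ge2$. Let $r\to\infty$, and then let $\theta$ decrease to $\eta$.

**(iii)** Put $\theta=(6\eta)^{1/(k-1)}$ and $r=\lfloor1/(2\theta)\rfloor$. For small $\eta$ we have $r\ge k$. Let $\lambda_0,\dots,\lambda_{k-1}$ be the Lagrange interpolation polynomials for the nodes $0,\dots,k-1$, and define
$$\mu=b+3\eta\Big(\delta_r-\sum_{i<k}\lambda_i(r)\,\delta_i\Big).$$
The term in parentheses annihilates all polynomials of degree less than $k$.

It remains to check that $\mu\ge0$. We have
$$|\lambda_i(r)|=\binom ri\binom{r-i-1}{k-1-i}\le\binom ri r^{k-1-i}.$$
Also $3\eta=\theta^{k-1}/2$, $r\theta\le1/2$ and $(1-\theta)^r\ge1/2$. Therefore
$$3\eta\,|\lambda_i(r)|\le\frac12\binom ri\theta^i(r\theta)^{k-1-i}\le\binom ri\theta^i(1-\theta)^{r-i}=b(i).$$
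So $\mu$ is a probability law with $\pi\ge3\eta$.

Apply Proposition 1 with $p=\eta$, which is admissible for small $\eta$. As $\eta\to0$ we have $\eta^{1/r}\to1$, and $1/\theta\ge\eta^{-1/(k-1)}/6$. The claim follows once $\eta^{1/r}>1/2$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The lower bound

Choose $A$ uniformly among the $r$-element sets of coordinates. Then choose a point uniformly in the unit $\ell_1$ ball of the coordinate subspace $\mathbb R^A$. Call the resulting law $\nu_0$.

That ball has volume $2^r/r!$. By Maclaurin's inequality for elementary symmetric means, every tube satisfies
$$\nu_0(B)\le\frac{r!}{2^r}\,E\prod_{j\in A}(b_j-a_j)\le r!\,\Big(\frac{w(B)}{2d}\Big)^r .$$
Fix $\ep>0$ and write $\epsilon$ for it. Tubes have finite VC dimension, so there is a finitely supported law $\nu$ on the unit $\ell_1$ ball with $\nu(B)\le\nu_0(B)+\epsilon$ for all tubes $B$. For example, a suitable empirical law of $\nu_0$ will do.

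Put
$$p=\frac1{2N+2},\qquad\alpha'=\frac{\alpha}{1-p}<1,\qquad P=(1-\alpha')\delta_0+\alpha'\nu .$$
Take a rule with factor $\rho$ and a run of it on $P$, with tube $B$ and map $g$. Coverage forces $\alpha'(1-\nu(B))\le\alpha$, that is, $\nu(B)\ge p$. Hence
$$r!\,\Big(\frac{w(B)}{2d}\Big)^r\ge p-\epsilon . \tag{8}$$

By Carathéodory's theorem, there is a law $\nu'$ on at most $N+1$ points of $\operatorname{supp}\nu$ with $E_{\nu'}g=E_\nu g$. One of these points, say $y_0$, has mass at least $1/(N+1)=2p$. By Lemma 1, the rule can return the same tube $B$ on $Q=(1-\alpha')\delta_0+\alpha'\nu'$.

The smallest tube containing $0$ and $y_0$ has width $\|y_0\|_1\le1$. Its miscoverage under $Q$ is at most
$$\alpha\,\frac{1-2p}{1-p}<\alpha(1-p)\le(1-\eta)\alpha .$$
Therefore $w(B)\le\rho$. Substituting this in (8) and letting $\epsilon$ decrease to $0$ proves (3).

### C.2 The upper bound

Let $D=2d$ and $M=N-d$. Note that $M>N/2$. Define $\lambda>0$ and $\bar\rho$ by
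$$\lambda\Big(1+\frac1D\Big)=\ln\frac N{K_d},\qquad\bar\rho=1+\frac1D+\frac D\lambda\le\frac32+\frac{2d+1}{\ln(N/K_d)} .$$

**Lemma 3.** *There are $h^{(1)},\dots,h^{(M)}\in(0,\infty)^D$ with the following property. For every $v\in\mathbb R_+^D$ with $\|v\|_1\le1$, some $i$ satisfies $v\le h^{(i)}$ and $\|h^{(i)}\|_1\le\bar\rho$.*

*Proof.* Round the entries of $v$ up to multiples of $D^{-2}$. This gives one of at most $(D^2+1)^D$ vectors $v'$, each with $\|v'\|_1\le1+1/D$.

Let $h$ have independent exponential entries of rate $\lambda$. Then
$$\Pr(h\ge v')=e^{-\lambda\|v'\|_1}\ge K_d/N .$$
Given this event, $h-v'$ again has independent exponential entries. Their sum has a Gamma law, whose median is at most its mean $D/\lambda$. So with probability at least $K_d/(2N)$, both $h\ge v'$ and $\|h\|_1\le\bar\rho$ hold.

Draw $M$ independent copies of $h$. The probability that some $v'$ is served by none of them is at most
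$$(D^2+1)^D\exp\Big(-\frac{MK_d}{2N}\Big)<(D^2+1)^De^{-K_d/4}=1 .\qquad∎$$

The rule has two stages.

1. Compute a vector $z$ of coordinatewise medians. This uses $d$ outputs.
2. With $e$ as in Section 3.1, put $G_i(y)=\max_je_j/h^{(i)}_j$. Minimize the sum over $i$ of the pinball losses of level $1-\alpha$ for $G_i(Y)-t_i$. This uses $M$ outputs $t_1,\dots,t_M$.

Each $t_i$ is a $(1-\alpha)$-quantile of $G_i(Y)$. So each tube with extents $t_ih^{(i)}$ has coverage at least $1-\alpha$. The rule reports the narrowest of them.

Let $B^*$ be any tube with miscoverage below $\alpha$, and let $W=w(B^*)$. It contains $z$, as shown in the proof of Corollary 1. By Lemma 3, its extents are at most $Wh^{(i)}$ for some $i$ with $\|h^{(i)}\|_1\le\bar\rho$.

Then $P(G_i\le W)>1-\alpha$, so every $(1-\alpha)$-quantile of $G_i$ is at most $W$. The reported width is therefore at most $\bar\rho W$. Since $W_P(\alpha)\le W_P((1-\eta)\alpha)$, this proves (4).

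### C.3 Asymptotics

Suppose $\ln d=o(\ln N)$ and $\ln N=o(d)$. In (3), take $r=\lceil\ln(2N+2)\rceil$, which is at most $d$ for large $d$. Then $(2N+2)^{1/r}\le e$, and $(r!)^{1/r}=(1+o(1))\,r/e$ by Stirling's formula. Hence
$$\rho_\eta(d,N)\ge(1-o(1))\,\frac{2d}{\ln N}.$$
In (4), we have $\ln K_d=o(\ln N)$ and $2d/\ln N\to\infty$. The right-hand side is therefore $(1+o(1))\,2d/\ln N$. ∎
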